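\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{When a Markov Steady State Forces\\ a Graphical Potential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Logit play in a graphical potential game settles into a Markov random
field (MRF) on the game graph. This note proves a converse. Suppose that
players revise their actions at independent random times, observing only
themselves and their neighbors, and that the steady state is a positive
pairwise MRF with invertible coupling matrices. (For two actions, this is
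an Ising model with nonzero couplings.) Suppose also that, for each
player, no two others jointly observe all of its neighbors, which is true
in almost every graph. Then each player's revisions preserve the steady
state on their own. Under smooth best-response play, the game must
therefore have an ordinal Gibbs potential, and under logit play an exact
one. The result is local and stable under approximation.

For the same class of MRFs, we determine where the conclusion can fail in
two families of graphs. Among finite connected graphs of girth at least
five, it fails exactly on paths and cycles. Among nearest-neighbor graphs
of Bravais lattices, it can fail exactly in dimensions one and two; this
proves a conjecture of Godr\`eche and Bray for those lattices. For two
actions and positive nearest-neighbor rates on $\Z^d$, a
translation-invariant steady state that is a positive MRF of \emph{any}
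finite range is reversible, unless its interactions are confined to
parallel planes.
\end{abstract}

\section{Introduction}

Potential games~\citep{MS} on a graph and Markov random fields on that
graph are two descriptions of the same object~\citep{BT,Ortiz}. If the
players of a graphical potential game use the logit rule, then they are
running a Gibbs sampler, and their long-run joint behavior is an
MRF~\citep{Blume}. This is a standard reason for fitting MRFs to the
behavior of networked populations.

An observer of such a population needs the opposite implication. Does
long-run behavior reveal that the game has a potential?
\citet[Theorem~3]{Ortiz} states that convergence of smooth best-response
play is enough. That statement needs a further hypothesis. Smooth play has
positive transition probabilities from one round to the next, so its
empirical distribution converges in every finite game. This includes
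matching pennies, which has no pure equilibrium and hence no ordinal
potential. The step that fails is the identification of the players' rules
with the conditional distributions of the limit.

The natural further hypothesis is that the limit is an MRF on the game
graph. This hypothesis concerns only snapshots of play, whereas a
potential is a property of the mechanism behind them. It is also known to
be insufficient: on the line and on two planar lattices, the Ising model
is stationary for dynamics in which each site ignores half of its
neighbors~\citep{Kunsch,GB}.

This note shows that those examples are exceptional, and finds the
property of the graph that they depend on. Let us call an MRF
\emph{rigid} if local revisions can preserve it only when each player's
revisions preserve it separately. When a rigid MRF is the steady state of
asynchronous smooth best-response play, it determines every player's rule,
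and the game has an ordinal Gibbs potential. For pairwise MRFs with
invertible couplings, we prove the following.
\begin{itemize}
\item The MRF is rigid if no player has all of its neighbors observed by
two other players (Theorem~\ref{thm:main}). The conclusion is stable, with
constants independent of the number of players when degrees, couplings and
their inverses are bounded.
\item On a finite connected graph of girth at least five, the MRF is rigid
if and only if the graph is neither a path nor a cycle
(Theorem~\ref{thm:girth}).
\item On a lattice generated by its shortest vectors, all such MRFs are
rigid if and only if the dimension is at least three
(Theorem~\ref{thm:lattice}).
\end{itemize}
These results allow any finite number of actions, and assume no symmetry
of the rules or of the couplings. Three further results vary the
hypotheses. Theorem~\ref{thm:range} allows interactions of any finite
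range and order, for translation-invariant steady states of two-action
processes with positive rates on $\Z^d$. Theorem~\ref{thm:local} drops
invertibility, for logit play of one symmetric game on a suitable
triangle-free graph. Theorem~\ref{thm:seq} treats the fixed order of play
used by Ortiz, on triangle-free graphs of minimum degree at least three.
A fuller comparison with earlier work follows the results.

\section{Preliminaries}

\paragraph{Basic Notation.} Every player has the action set
$[q]=\{1,\dots,q\}$, with $q\ge2$. For a joint action $x$, the symbols
$x_S$ and $x_{-i}$ have their usual meaning. A function of $x$ is
\emph{local} if it depends on finitely many coordinates. Put
$D_jf(x)=f(x)-f(1,x_{-j})$ and $D_T=\prod_{j\in T}D_j$. For a finite set
$I$ of players,
\begin{equation}\label{eq:dec}
f=\sum_{T\subseteq I}f^T,
\end{equation}
where $f^T$ is $D_Tf$ with the coordinates in $I\setminus T$ set to $1$.
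Thus $f^T$ depends on $x_I$ only through $x_T$.

\paragraph{Graph Terminology and Notation.} The players are the vertices
of a finite or countable simple graph $G$ with bounded degrees and no
isolated vertex. The set of neighbors of $i$ is $\Nb(i)$, and $i$
\emph{observes} the set $N(i)=\Nb(i)\cup\{i\}$. When the player $i$ is
clear, $y$ stands for $x_{\Nb(i)}$.

\subsection{Graphical Models}

A distribution $P$ on joint actions is an \emph{MRF} on $G$ if, for each
$i$, the conditional distribution of $X_i$ given all other coordinates is
a strictly positive function $P_i(a\mid y)$. Positivity is part of the
definition throughout. It gives positive probability to every
configuration on a finite set. The MRF is \emph{pairwise} if
\[
P_i(a\mid y)\propto\prod_{j\in\Nb(i)}\psi_{ij}(a,y_j)
\]
for $q\times q$ matrices $\psi_{ij}=\psi_{ji}^{\top}$ with positive
entries, called \emph{couplings}. One-player factors are absorbed into the
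couplings. Let us call a pairwise MRF \emph{invertible} if all its
couplings are invertible. For $q=2$, this says only that no edge has Ising
coupling zero.

On a finite graph, $P$ is an MRF if and only if $\ln P$ is a \emph{Gibbs
potential}, that is, a sum of real functions on cliques~\citep{HC}. Hence
every MRF on a finite triangle-free graph is pairwise.

\subsection{Graphical Games and Local Play}

A \emph{graphical game}~\citep{KLS} gives player $i$ a payoff $M_i(a,y)$
for action $a$. A function $\Psi$ is an \emph{exact potential} if
$M_i(a,y)-M_i(b,y)=\Psi(a,x_{-i})-\Psi(b,x_{-i})$ always holds. It is a
\emph{$w$-weighted potential} if this holds with the right side multiplied
by $w_i>0$, and an \emph{ordinal potential} if the two sides always have
the same sign. Following \citet{Ortiz}, a \emph{smooth best-response (SBR)
scheme} has the form
\[
p_i(a\mid y)\propto\exp f_i(M_i(a,y),y),
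\]
with $f_i$ strictly increasing in its first argument. The \emph{logit}
scheme has $f_i(v,y)=v$; the noise level is absorbed into the payoffs.

A \emph{local process} is given by bounded rates $c_i(a,b\mid y)\ge0$ at
which player $i$ switches from $a$ to $b$. Its generator is $L=\sum_iL_i$,
where
\[
L_if(x)=\sum_b c_i(x_i,b\mid y)\,[f(b,x_{-i})-f(x)].
\]
A distribution $P$ is a \emph{steady state} if $\E_P[Lf]=0$ for all local
$f$. Every stationary distribution is one. \emph{Asynchronous play} of the
schemes $p_i$ is the local process with
$c_i(a,b\mid y)=\lambda_ip_i(b\mid y)$, where $\lambda_i>0$ is the speed of
the player's clock. On a finite graph it has a unique steady state.

\section{Rigid Markov Random Fields}

The following quantity measures how far one player's revisions are from
preserving an MRF.

\begin{definition}
Given an MRF $P$ and a local process on $G$, the \emph{imbalance} of
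player $i$ is the function of $x_{N(i)}=(a,y)$ defined by
\[
r_i(a,y)=\sum_b\left[\frac{P_i(b\mid y)}{P_i(a\mid y)}\,c_i(b,a\mid y)
-c_i(a,b\mid y)\right].
\]
Let us call $i$ \emph{balanced} if $r_i\equiv0$. Let us call $P$
\emph{rigid} if all players are balanced in every local process of which
$P$ is a steady state.
\end{definition}

For $q=2$, balance of all players is detailed balance, or reversibility.
For asynchronous play,
\begin{equation}\label{eq:sbr}
r_i(a,y)=\lambda_i\left(\frac{p_i(a\mid y)}{P_i(a\mid y)}-1\right).
\end{equation}
For any local process, summing over the action of $i$ gives
\begin{equation}\label{eq:basic}
\sum_aP_i(a\mid y)\,r_i(a,y)=0
\qquad\text{and}\qquad
\E_P[L_if]=\E_P[r_if].
\end{equation}
In particular, on a finite graph, $P$ is a steady state if and only if
$\sum_ir_i=0$. Rigidity is precisely what is needed to infer a
potential.\footnote{Proofs not given in the text are in the Appendix.}

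\begin{proposition}\label{prop:game}
Let $P$ be an MRF on a finite graph.
\begin{enumerate}
\item[(a)] If $P$ is rigid and is the steady state of asynchronous SBR
play, then $p_i=P_i$ for all $i$, and $\ln P$ is an ordinal Gibbs potential
of the game. It is a $w$-weighted potential if $f_i(v,y)=v/w_i$.
\item[(b)] $P$ fails to be rigid if and only if there are functions
$r_i(x_{N(i)})$, not all zero, that sum to zero and satisfy the first
equation in~\eqref{eq:basic}. In that case, $P$ is the steady state of
asynchronous logit play in a graphical game with no exact potential.
\end{enumerate}
\end{proposition}

The next lemma localizes the equation $\sum_ir_i=0$. It applies on
infinite graphs, and also when $P$ is not a steady state.

\begin{lemma}\label{lem:cancel}
Consider an MRF $P$ and a local process on $G$. Let $\Lambda$ be the ball
of radius $2$ around a player $j$, and put
$g_j(z)=\E_P[L\one_{\{X_\Lambda=z\}}]/P(X_\Lambda=z)$. For every finite set
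$T$ containing $j$,
\[
\sum_{m:\,T\subseteq N(m)}D_Tr_m=D_Tg_j .
\]
If $P$ is a steady state, both sides vanish.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, $g_j(x_\Lambda)=\sum_{m\in\Lambda}\E_P[r_m\mid
x_\Lambda]$. If $m\in N(j)$, then $N(m)\subseteq\Lambda$, so the summand is
$r_m$. If $m\notin N(j)$, then $r_m$ does not depend on $x_j$. By the
Markov property at $j$, neither does the distribution outside $\Lambda$
given $x_\Lambda$. So $D_j$ annihilates that summand, and
$D_jg_j=\sum_{m\in N(j)}D_jr_m$. Now apply $D_{T\setminus\{j\}}$, and note
that $D_Tr_m=0$ unless $T\subseteq N(m)$.
\end{proof}

We also use a classical uniqueness property of tensor decompositions, an
elementary case of the theorem of \citet{Kruskal}.

\begin{lemma}\label{lem:tensor}
Let $k\ge3$. For each $\ell\le k$, let $u_{\ell1},\dots,u_{\ell s}$ be
linearly independent vectors. If
$\sum_{a=1}^su_{1a}\otimes\dots\otimes u_{ka}$ is written as a sum of at
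most $s$ product tensors, then the summands are the same $s$ tensors, up
to order.
\end{lemma}

\section{Characterizing Rigid Markov Random Fields}

\begin{definition}
Given a player $i$, let us call a set $T\subseteq\Nb(i)$ \emph{shared} if
$T\subseteq N(m)$ for some $m\ne i$. Let us call $I\subseteq\Nb(i)$
\emph{uncovered} if it is not the union of two shared sets.
\end{definition}

Subsets of shared sets are shared. If $G$ has girth at least five, shared
sets have at most one element, so any three neighbors form an uncovered
set. On $\Z^d$, shared sets have at most two elements, so any five
neighbors do.

\begin{theorem}\label{thm:main}
Consider a pairwise MRF $P$ and a local process on $G$. Suppose that
player $i$ has an uncovered set $I$ of neighbors such that $\psi_{ij}$ is
invertible for all $j\in I$.
\begin{enumerate}
\item[(a)] If $P$ is a steady state, then $i$ is balanced.
\item[(b)] Suppose that degrees are at most $\Delta$ and rates at most $1$,
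that all couplings have entries in $[1/\kappa,\kappa]$, and that the
entries of $\psi_{ij}^{-1}$, $j\in I$, have absolute value at most
$\kappa$. Let $\widehat P$ be any steady state, Markov or not. Let
$\varepsilon$ be the total variation distance between the marginals of
$\widehat P$ and $P$ on the ball of radius $4$ around $i$. Then
$\max|r_i|\le C\varepsilon$, where $C$ depends only on $q$, $\Delta$ and
$\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $T\subseteq I$ is not shared, then $i$ is the only player who
observes $T$, and Lemma~\ref{lem:cancel} gives $D_Tr_i=0$.
By~\eqref{eq:dec},
\begin{equation}\label{eq:shared}
r_i=\sum_{T\subseteq I,\ T\text{ shared}}r_i^T .
\end{equation}

Fix the actions in $\Nb(i)\setminus I$. For each word $w\in[q]^I$, put
\[
e_w(y)=\prod_{j\in I}\psi_{ij}(w_j,y_j).
\]
By invertibility, the $e_w$ form a basis of the functions of $y_I$. Write
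$\bar a$ for the constant word with letter $a$. Then
$P_i(a\mid y)\propto\mu_ae_{\bar a}(y)$, where
$\mu_a=\prod_{j\in\Nb(i)\setminus I}\psi_{ij}(a,y_j)$ is a positive
constant. Expand
\begin{equation}\label{eq:words}
\mu_a\,e_{\bar a}(y)\,r_i(a,y)=\sum_w\gamma_{a,w}\,e_w(y).
\end{equation}
The coefficients have two properties.
\begin{enumerate}
\item[(i)] $\sum_a\gamma_{a,w}=0$ for every $w$. This is the first equation
in~\eqref{eq:basic}.
\item[(ii)] $\gamma_{a,w}=0$ unless $\{j:w_j\ne a\}$ is shared. Indeed,
multiplying $e_{\bar a}$ by a function of $y_T$ leaves the factors outside
$T$ unchanged. The product therefore involves only words that equal $a$
outside $T$. Now use~\eqref{eq:shared}.
\end{enumerate}
For distinct letters $a$ and $b$, the sets $\{j:w_j\ne a\}$ and
$\{j:w_j\ne b\}$ have union $I$, so they are not both shared. By (ii), each
word $w$ has at most one letter $a$ with $\gamma_{a,w}\ne0$. By (i), it has
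none. Hence $r_i\equiv0$.

(b) All constants below depend only on $q,\Delta,\kappa$. Take $j\in I$,
and $\Lambda$ as in Lemma~\ref{lem:cancel}. The function
$L\one_{\{X_\Lambda=z\}}$ is bounded by $q|\Lambda|$, depends only on the
ball of radius $4$ around $i$, and has mean zero under $\widehat P$. Its
mean under $P$ is thus $O(\varepsilon)$. Also
$P(X_\Lambda=z)\ge(q\kappa^{2\Delta})^{-|\Lambda|}$. Hence
$g_j=O(\varepsilon)$, and~\eqref{eq:shared} holds up to an error
$O(\varepsilon)$. The change of basis in~\eqref{eq:words} and its inverse
are bounded. So the coefficients that vanished by (ii) are now
$O(\varepsilon)$. Property (i) still holds exactly, and bounds the at most
one remaining coefficient of each word.
\end{proof}

For asynchronous play with $\lambda_i=1$, part (b) gives
$|p_i(a\mid y)-P_i(a\mid y)|\le C\varepsilon$. So if an MRF of this kind
fits the observed frequencies near a player, then its conditional
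distribution is close to that player's actual rule. No potential is
assumed, and nothing is assumed about mixing.

\begin{corollary}\label{cor:generic}
Suppose that $\Nb(i)$ is uncovered for every $i$. Then every invertible
pairwise MRF on $G$ is rigid. If $G$ is finite, the MRF of Lebesgue-almost
every Gibbs potential on $G$, with cliques of all sizes allowed, is also
rigid. The fraction of graphs on $n$ labeled vertices that satisfy the
hypothesis tends to $1$ as $n\to\infty$.
\end{corollary}

Some condition on the couplings is necessary. With actions $\pm1$, the
uniform distribution is never rigid: take $r_i=x_ix_j=-r_j$ on a single
edge.

The next two theorems go past the covering condition and give exact
answers. The first includes all finite trees.

\begin{theorem}\label{thm:girth}
Let $G$ be finite and connected, with no cycle of length three or four. An
invertible pairwise MRF on $G$ is rigid if and only if $G$ is neither a
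path nor a cycle.
\end{theorem}

\begin{proof}
Paths and cycles are treated in the Appendix. Suppose that some vertex has
degree at least three, and that $P$ is a steady state. By
Theorem~\ref{thm:main}, all such vertices are balanced.

Equation~\eqref{eq:shared} uses only stationarity, and shared sets have at
most one element. So $r_i=\sum_{j\in\Nb(i)}\phi_{ij}(x_i,x_j)$ for every
$i$. We may arrange that $\phi_{ij}(x_i,x_j)=-\phi_{ji}(x_j,x_i)$, as
follows. Applying $D_iD_j$ to $\sum_mr_m=0$ shows that
$\phi_{ij}+\phi_{ji}=u_{ij}(x_i)+u_{ji}(x_j)$ for some functions $u$. Then
$\sum_mr_m=0$ forces each $\sum_ju_{ij}(x_i)$ to be a constant $k_i$, with
$\sum_ik_i=0$. Subtract $u_{ij}$ from $\phi_{ij}$. Then add a constant
antisymmetric flow with net outflow $k_i$ at each $i$, which exists because
$G$ is connected.

Every vertex of degree at most two lies on a walk $i_0,\dots,i_\ell$ with
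distinct edges in which $i_0$ has degree at least three, the interior
vertices have degree two, and $i_\ell$ has degree other than two. We allow
$i_\ell=i_0$. Write $\phi_t$ and $\psi_t$ for the matrices of the pair
$(i_{t-1},i_t)$, and $F_t$ for their entrywise product.

Since $r_{i_0}=0$, the function $\phi_1$ depends only on its first
argument. That is, $F_1=A\psi_1$ with $A$ diagonal. At an interior vertex
we have $r_{i_t}=\phi_{t+1}-\phi_t$, and~\eqref{eq:basic} reads
$F_t\psi_{t+1}=\psi_tF_{t+1}$. By induction,
\begin{equation}\label{eq:thread}
A\psi_1\cdots\psi_t=\psi_1\cdots\psi_{t-1}F_t\qquad(1\le t\le\ell).
\end{equation}
The matrix $B=\psi_1\cdots\psi_\ell$ has positive entries. If $i_\ell$ has
degree at least three, then $F_\ell=\psi_\ell A'$ with $A'$ diagonal. So
$AB=BA'$, and all diagonal entries of $A$ equal one number $\delta$. If
$i_\ell$ is a leaf, then~\eqref{eq:basic} gives $F_\ell\one=0$. So
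$AB\one=0$, and the same conclusion holds with $\delta=0$.
By~\eqref{eq:thread} and invertibility, every $\phi_t$ is the constant
$\delta$. Hence all vertices of the walk are balanced.
\end{proof}

Now consider a (Bravais) lattice of full rank in $\R^d$ that is generated
by its shortest nonzero vectors, scaled to have length $1$. Its
\emph{nearest-neighbor graph} joins points at distance $1$. The
nearest-neighbor graph of any other Bravais lattice is a disjoint union of
such graphs. Theorem~\ref{thm:main} does not settle all of these. In the
body-centered cubic lattice, for instance, two sites jointly observe all
eight neighbors of a third.

\begin{theorem}\label{thm:lattice}
All invertible pairwise MRFs on the nearest-neighbor graph of such a
lattice are rigid if and only if $d\ge3$.
\end{theorem}

\begin{proof}
The known examples for $d\le2$ are checked in the Appendix. Let $d\ge3$,
and let $P$ be a steady state.

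\emph{Step 1: the form of the imbalances.} For a unit vector $v$, the
parallelogram law shows that $i$ is the only point within distance $1$ of
both $i+v$ and $i-v$. So a shared set contains at most one of each pair of
opposite neighbors. Let us call a shared set a \emph{half} if it contains
exactly one of each pair. A half equals $\Nb(i)\cap N(m)$ for every
$m\ne i$ that observes it.

Use the expansion~\eqref{eq:words} with $I=\Nb(i)$. Properties (i) and (ii)
did not require $I$ to be uncovered. If $\gamma_{a,w}\ne0$, then
$\gamma_{b,w}\ne0$ for some $b\ne a$. The sets $\{j:w_j\ne a\}$ and
$\{j:w_j\ne b\}$ are then shared and cover $\Nb(i)$, so they are disjoint
halves. Thus $w$ equals $b$ on a half and $a$ elsewhere.
Dividing~\eqref{eq:words} by $e_{\bar a}$ gives
\begin{equation}\label{eq:halves}
r_i(a,y)=\sum_{\text{halves }S}\ \sum_{b\ne a}\gamma_i(a,b,S)
\prod_{k\in S}\rho_{ik}^{ab}(y_k),
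\qquad
\rho_{ik}^{ab}=\frac{\psi_{ik}(b,\cdot)}{\psi_{ik}(a,\cdot)} .
\end{equation}
Suppose, for a contradiction, that some coefficient is nonzero. After a
translation, it is $\gamma_0(a,b_0,S)$, with $S=\Nb(0)\cap N(m)$ and
$m\ne0$.

\emph{Step 2: a set observed only by $0$ and $m$.} Let $T=S\setminus\{m\}$,
the set of common neighbors of $0$ and $m$. It lies in the hyperplane
$H=\{v:\langle v,m\rangle=|m|^2/2\}$ and is invariant under $v\mapsto m-v$.
Since $S\cup(-S)=\Nb(0)$, the set $S$ spans $\R^d$. As $d\ge3$, the set $T$
contains at least two different orbits $\{v,m-v\}$ and $\{j,m-j\}$. Since
$m=v+(m-v)$, the set $T$ also spans $\R^d$, so its affine hull is $H$. Put
$T'=T\setminus\{j\}$. Its affine hull is still $H$, because
$j=v+(m-v)-(m-j)$.

Suppose that a site $z$ observes $T'$. If $z\in T'$, then its difference
with another point of $T'$ is a shortest vector orthogonal to $m$. This is
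impossible, since no vector of $\pm S$ is orthogonal to $m$. So $z$, like
$0$, is at distance exactly $1$ from all points of $T'$. Then $z$ is
orthogonal to all differences of these points, so $z=tm$ for a real $t$.
For $k\in T'$ we have $|k-tm|^2=1+(t^2-t)|m|^2$. Hence $z=0$ or $z=m$.

\emph{Step 3: the two imbalances cannot cancel.} By Step 2 and
Lemma~\ref{lem:cancel}, $D_{T'}r_0=-D_{T'}r_m$. Step 2 also shows that the
only half at $0$ containing $T'$ is $S$, and that the only possible half at
$m$ containing $T'$ is $\Nb(m)\cap N(0)$. These two sets consist of $T$ and
possibly one of $m$ and $0$. Fix $x_0=a$ and any action $x_m=a'$.
By~\eqref{eq:halves}, as functions of $x_T$,
\[
\sum_{b\ne a}\alpha_b\,\rho_{0j}^{ab}\otimes
\bigotimes_{k\in T'}D_k\rho_{0k}^{ab}
=\sum_{b'\ne a'}\beta_{b'}\,\rho_{mj}^{a'b'}\otimes
\bigotimes_{k\in T'}D_k\rho_{mk}^{a'b'}
\]
for some constants with $\alpha_{b_0}\ne0$.

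By invertibility, the functions $\rho_{0k}^{ab}$, $b\ne a$, together with
the constant function, are linearly independent. Hence the functions
$D_k\rho_{0k}^{ab}$, $b\ne a$, are linearly independent too. The same holds
at $m$. There are at least three tensor factors, since $T$ spans $\R^d$.
Discard the zero terms and apply Lemma~\ref{lem:tensor} to the longer sum.
It follows that $\rho=\rho_{0j}^{ab_0}$ is proportional to
$\rho_{mj}^{a'b'}$ for some $b'$.

Thus, for every $a'$, multiplication by $\rho$ takes row $a'$ of
$\psi_{mj}$ to a multiple of another row. There are finitely many rows, all
positive, so iteration shows that some positive power of $\rho$ is
constant. As $\rho>0$, it is itself constant. Then two rows of $\psi_{0j}$
are proportional, which contradicts invertibility.
\end{proof}

One might hope that an irreversible process still has a Markov steady
state, with longer or higher-order interactions. In the following setting
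it does not, apart from fields whose interactions are confined to parallel
planes.

\begin{theorem}\label{thm:range}
Consider a local process on the nearest-neighbor graph of $\Z^d$, with two
actions and strictly positive switching rates. Let $P$ be a
translation-invariant steady state. Suppose that, for some finite $R$, it
is an MRF on the graph joining sites at Euclidean distance at most $R$.
Then $P$ is a nearest-neighbor Ising field, with a coupling $J_k$ along the
$k$th axis. If at least three of the $J_k$ are nonzero, the process
satisfies detailed balance with respect to $P$.

The same holds on the torus $(\Z/\ell\Z)^d$ if $\ell\ge5$ and $R<\ell/4$.
\end{theorem}

\begin{proof}
Label the actions $\pm1$. Put $h_i=\ln[P_i(+1\mid\cdot)/P_i(-1\mid\cdot)]$
and $\partial_jf=f|_{x_j=+1}-f|_{x_j=-1}$. Let $K$ be the set of sites on
which $h_0$ depends; note that $0\notin K$. Both $\partial_jh_i$ and
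$\partial_ih_j$ equal the log odds ratio of $(X_i,X_j)$ given the other
coordinates. So $K=-K$, and $\partial_vh_0$ depends only on sites in
$K\cap(v+K)$.

Suppose that a longest vector $v\in K$ has $|v|>1$. By the parallelogram
law,
\begin{equation}\label{eq:only}
\text{$0$ is the only site within distance $|v|$ of both $v$ and $-v$.}
\end{equation}
On the torus this remains true because $4|v|<\ell$. Apply
Lemma~\ref{lem:cancel} to the graph joining sites at distance at most
$|v|$. It gives $\partial_v\partial_{-v}r_0=0$. When $x_0=-1$,
\[
r_0=c_0(+1,-1\mid y)\,e^{h_0}-c_0(-1,+1\mid y).
\]
The rates are positive and do not depend on $x_v$ or $x_{-v}$. Hence
$\partial_v\partial_{-v}e^{h_0}=0$.

On the other hand, \eqref{eq:only} and $0\notin K$ show that $K\cap(v+K)$
and $K\cap(-v+K)$ are disjoint, and contain neither $v$ nor $-v$. So there
is a configuration at which $\partial_vh_0$ and $\partial_{-v}h_0$ are both
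nonzero. At that configuration, $\partial_v\partial_{-v}e^{h_0}$ is a
positive multiple of
$(e^{\partial_vh_0}-1)(e^{\partial_{-v}h_0}-1)\ne0$, a contradiction.

Thus $K$ consists of nearest neighbors. Then $K\cap(v+K)$ is empty for
$v\in K$, so $h_0$ is affine and $P$ is an Ising field. If three of the
$J_k$ are nonzero, every site has six neighbors with invertible couplings.
These form an uncovered set, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Smooth Best-Response Play with a Markov Limit}

Proposition~\ref{prop:game} turns each rigidity result on a finite graph
into a statement about games. This section adds two results that use the
form of play.

In the \emph{local interaction game} of a $q\times q$ matrix $U$, the
payoffs are $M_i(a,y)=\sum_{j\in\Nb(i)}U(a,y_j)$. For these games, one
graph and one noise level detect a potential, with no assumption on the
matrix or on the couplings.

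\begin{theorem}\label{thm:local}
Let $G$ be a finite triangle-free graph in which any two vertices have at
most $k\ge1$ common neighbors. Suppose that $G$ has average degree greater
than $4k$, or is arc-transitive with degree greater than $2k$. Consider
asynchronous logit play, with unit clock speeds, in the local interaction
game of any matrix $U$. Its steady state is an MRF on $G$ if and only if
the symmetric two-player game $U$ has an exact potential.
\end{theorem}

Examples are the Petersen graph and the tori $(\Z/\ell\Z)^d$ with $d\ge3$
and $\ell\ge5$.

\begin{proof}
If $U$ has an exact potential, then $U(a,s)=W(a,s)+u(s)$ with $W$
symmetric. The steady state is then proportional to
$\exp\sum_{\{i,j\}}W(x_i,x_j)$, with the sum taken over edges.

Conversely, suppose that the steady state $P$ is an MRF. It is pairwise,
and shared sets have at most $k$ elements. Fix $i$, and put
$Q_a(y)=p_i(a\mid y)/P_i(a\mid y)$. By~\eqref{eq:sbr}
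and~\eqref{eq:shared}, $Q_a$ is a sum of functions of at most $k$
coordinates each. For two actions $a,b$,
\[
Q_a=Q_b\prod_{j\in\Nb(i)}\theta_j(y_j),
\qquad
\theta_j(s)=e^{U(a,s)-U(b,s)}\,\frac{\psi_{ij}(b,s)}{\psi_{ij}(a,s)} .
\]
Let $I$ be the set of $j$ for which $\theta_j$ is not constant, and fix the
other coordinates. For each $j\in I$, extend $\{1,\theta_j\}$ to a basis of
the functions of $y_j$. Expand both sides in the product basis. Each term
on the left has at most $k$ factors different from $1$. Each term on the
right has at most $k$ factors different from $\theta_j$. Since $Q_a\ne0$,
some term occurs on both sides. Hence $|I|\le2k$.

For a matrix $W$, write $W[ab,st]=W(a,s)-W(b,s)-W(a,t)+W(b,t)$. Fix
$a,b,s,t$, and let $n$ be the number of vertices. We have shown that the
equation
\[
U[ab,st]=(\ln\psi_{ij})[ab,st]
\]
fails for at most $2k$ neighbors $j$ of each $i$; the logarithm is
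entrywise. Likewise, $U[st,ab]=(\ln\psi_{ji})[st,ab]$ fails for at most
$2k$ neighbors $i$ of each $j$. The two right sides are equal. If there are
more than $4kn$ ordered pairs of neighbors, then both equations hold for
one of them. In the arc-transitive case, $P$ is invariant under
automorphisms, by uniqueness. The right sides, which are conditional log
odds ratios of $P$, are then the same for all pairs, so degree greater than
$2k$ suffices. In both cases $U[ab,st]=U[st,ab]$. This is the four-cycle
criterion of \citet{MS} for an exact potential.
\end{proof}

Finally, let us return to the process of \citet{Ortiz}, in which players
$1,\dots,n$ repeatedly move in that order, using SBR schemes. Let $P^t$ be
the limiting distribution of the joint action just after player $t$ moves,
and put $P^0=P^n$. These are the limits of empirical play for the $n$ ways
of choosing where a round begins. A \emph{relabeling symmetry} of a
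distribution is a tuple $(\sigma_1,\dots,\sigma_n)$ of permutations of
$[q]$ that preserves it when $\sigma_i$ is applied to the action of each
player $i$.

\begin{theorem}\label{thm:seq}
Let $G$ be finite and triangle-free, with minimum degree at least three.
Suppose that every $P^t$ is an MRF on $G$, and that $P^0$ is invertible.
Then $P^0$ has a relabeling symmetry $(\sigma_1,\dots,\sigma_n)$ such that
each $P^t$ is obtained from $P^0$ by applying $\sigma_1,\dots,\sigma_t$.

In particular, if the identity is the only relabeling symmetry of $P^0$,
then $p_i=P^0_i$ for all $i$. In that case $\ln P^0$ is an ordinal Gibbs
potential of the game, and a $w$-weighted one if $f_i(v,y)=v/w_i$.
\end{theorem}

\begin{proof}
Assume inductively that $P^{t-1}$ is a relabeling of $P^0$, so it is
invertible. The distributions $P^{t-1}$ and $P^t$ are pairwise, and have
the same marginal on the players other than $t$. Fix the actions $z$
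outside $N(t)$. Then
\[
\sum_aP^{t-1}(a,y,z)=\sum_aP^t(a,y,z).
\]
No two neighbors of $t$ are adjacent, so every summand is a product tensor
in the coordinates of $y$. On the left, the factor for neighbor $j$ is
$\psi_{tj}(a,\cdot)$ times a positive function that does not depend on $a$.
These $q$ factors are linearly independent. Lemma~\ref{lem:tensor} gives a
permutation $\sigma_t$ with $P^t(\sigma_t(a),y,z)=P^{t-1}(a,y,z)$.
Therefore $P^t_t(\sigma_t(a)\mid y)=P^{t-1}_t(a\mid y)$, an identity that
does not involve $z$. Since the marginals agree, $P^t$ is obtained from
$P^{t-1}$ by applying $\sigma_t$.

The tuple is a symmetry because $P^n=P^0$. By the definition of play,
$p_t=P^t_t$. If every $\sigma_t$ is the identity, then $p_t=P^0_t$, and we
conclude as in the proof of Proposition~\ref{prop:game}(a).
\end{proof}

The symmetry cannot be omitted. Take actions $\pm1$ and the zero-sum
payoffs $M_i=x_i\sum_jJ_{ij}x_j$, with $J_{ij}=-J_{ji}\ne0$ on edges. Let
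$P^0\propto\exp\sum_{j<i}J_{ij}x_ix_j$, and obtain $P^t$ by changing the
signs of $x_1,\dots,x_t$. Then $P^n=P^0$, and $P^t_t$ is the logit scheme
of player $t$. So these Ising distributions are the limits of sequential
logit play, although the game has no weighted potential.

\paragraph{Closing Remarks on Related Work.} That logit play in a potential
game has a Gibbs steady state goes back to \citet{Blume}. The
correspondence between graphical potential games and MRFs is due to
\citet{BT} and, independently, \citet{Ortiz}. The idea of inferring a
potential from the limit of SBR play is Ortiz's, as is the deduction of a
potential from the identity $p_i=P_i$. The work here lies in proving that
identity. That sequential sampling converges even when the conditionals are
incompatible is familiar from dependency networks~\citep{Heckerman}.

The closest results are in statistical physics. \citet{Kunsch} found an
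irreversible process that preserves the planar Ising model. \citet{GB}
studied the line and the square, triangular and cubic lattices, by solving
the linear constraints on homogeneous rates; see also \citet{Godreche}.
They found directed dynamics, in which a site ignores some neighbors, in
the first three cases. On the cubic lattice they found that detailed
balance is forced, so that case of Theorem~\ref{thm:lattice}, for the
homogeneous Ising model and homogeneous rates, is theirs. For coordination
number at least eight, they excluded directed rates of exponential form,
and conjectured the same for all forms of the rates. A Bravais lattice with
that many shortest vectors has $d\ge3$. Theorem~\ref{thm:lattice} then
forces detailed balance, under which the ratio of the two switching rates
at a site depends on every neighbor. This proves the conjecture for Bravais
lattices, even with inhomogeneous couplings, fields and rates.
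Theorem~\ref{thm:main} also accounts for the three exceptions: in each of
them, two sites jointly observe all neighbors of a third.

\citet{DG} construct irreversible processes with a prescribed Gibbs steady
state, and \citet{FM} give algebraic criteria for a Markov distribution to
be stationary in one dimension. Whether a steady state is Gibbsian for a
potential of \emph{infinite} range is a different
question~\citep[Section~4.5.4]{EFS}, which this note does not address.

In graphical models, \citet{LR} interpret undirected edges causally by
postulating a dynamics such as the Gibbs sampler. Holding some variables
fixed then has the same effect as conditioning on them. For a rigid MRF on
a finite graph, that postulate follows from asynchronous local play.

Two questions are left open. One is whether Theorem~\ref{thm:range} has an
analogue for any number of actions. The other is on which graphs
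Theorem~\ref{thm:seq} holds when only $P^0$ is assumed to be an MRF.

\appendix

\section{Appendix: Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:game}}

(a) Rigidity and~\eqref{eq:sbr} give $p_i=P_i$. With $\Psi=\ln P$, it
follows that
\[
f_i(M_i(a,y),y)-f_i(M_i(b,y),y)=\Psi(a,x_{-i})-\Psi(b,x_{-i}).
\]
The left side has the sign of $M_i(a,y)-M_i(b,y)$. If $f_i(v,y)=v/w_i$, it
equals that difference divided by $w_i$.

(b) If $P$ is not rigid, the imbalances of some process form such a family.
Conversely, given such a family, put $p_i=P_i\,(1+\delta r_i)$. For small
$\delta>0$ these are positive conditional distributions,
by~\eqref{eq:basic}. They are the logit schemes of the game $M_i=\ln p_i$.
With unit clock speeds, the imbalances are $\delta r_i$. They sum to zero,
so $P$ is the steady state and is not rigid. If this game had an exact
potential $\Phi$, the distribution proportional to $e^\Phi$ would have
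conditionals $p_i$, and would be a steady state. By uniqueness it would be
$P$, which would force all $r_i$ to vanish.

\subsection{Proof of Lemma~\ref{lem:tensor}}

View the tensor as a matrix whose rows are indexed by the first factor. Its
row space is the $s$-dimensional span of the tensors
$t_a=u_{2a}\otimes\dots\otimes u_{ka}$. This space lies in the span of the
corresponding tensors $t'_b$ of the other decomposition. So there are
exactly $s$ of those, and they form a basis of the same space. A
combination of the $t_a$ with at least two nonzero coefficients has rank at
least two, as a matrix between the second factor and the remaining ones. It
is therefore not a product tensor. Hence each $t'_b$ is a multiple of a
different $t_a$. Comparing coefficients of the $t_a$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:generic}}

The first statement is Theorem~\ref{thm:main}(a). For the second, consider
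the space of families $(u_i(a,y))_i$ with $\sum_au_i(a,y)=0$. This space
does not depend on $P$. By Proposition~\ref{prop:game}(b), $P$ is rigid
exactly when the linear map $(u_i)\mapsto\sum_iu_i/P_i$ is injective on it.
The entries of this map are real analytic in the Gibbs potential. The map
is injective at any invertible pairwise MRF. So one of its maximal minors
is a nonzero analytic function, which vanishes only on a null set.

For the last statement, take a uniformly random graph, and fix $i$ and
$m,m'\ne i$. Independently, and with probability at least $1/8$, each
remaining vertex is adjacent to $i$ and to neither $m$ nor $m'$. So the
hypothesis fails with probability at most $n^3(7/8)^{n-3}$.

\subsection{Paths and Cycles in Theorem~\ref{thm:girth}}

Number the vertices $1,\dots,n$ in order, and write $\psi_i$ for
$\psi_{i,i+1}$. Suppose that matrices $A_i$ satisfy
$A_i\psi_i=\psi_iA_{i+1}$ on every edge. Call this common value $F_i$, and
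put
\[
\phi_i=\frac{F_i(x_i,x_{i+1})}{\psi_i(x_i,x_{i+1})},
\qquad r_i=\phi_i-\phi_{i-1}.
\]
Indices are cyclic on a cycle, and $\phi_0=\phi_n=0$ on a path. The $r_i$
sum to zero. At a vertex of degree two, the first equation
in~\eqref{eq:basic} holds because
$\psi_{i-1}F_i=\psi_{i-1}A_i\psi_i=F_{i-1}\psi_i$.

On a cycle, let $A_i=\psi_i\psi_{i+1}\cdots\psi_{i-1}$ be the product
around the cycle. If $r_i$ vanished, $\phi_i$ would depend only on $x_i$,
and $A_i=F_i\psi_i^{-1}$ would be diagonal. But all its entries are
positive.

On a path, let $B=\psi_1\cdots\psi_{n-1}$, and choose nonzero vectors
$u\perp\one$ and $v\perp B\one$. Put $A_1=uv^{\top}$ and
$A_{i+1}=\psi_i^{-1}A_i\psi_i$. Then $\one^{\top}F_1=0$ and
$F_{n-1}\one=0$, which is~\eqref{eq:basic} at the two ends. Also
$r_1=\phi_1\ne0$. In both cases Proposition~\ref{prop:game}(b) applies.

\subsection{Dimensions One and Two in Theorem~\ref{thm:lattice}}

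These are the examples of \citet{Kunsch} and \citet{GB}, which have two
actions. The shortest vectors are $S\cup(-S)$, where $S$ is $\{u\}$,
$\{u,v\}$ or $\{u,v,u+v\}$. Take the Ising model with coupling $J\ne0$ and
no external field. Let site $i$ switch at rate
\[
c_i^S(x)=\exp\Big(-2Jx_i\sum_{s\in S}x_{i+s}\Big)
=\prod_{s\in S}\big(\cosh2J-x_ix_{i+s}\sinh2J\big).
\]
Its imbalance is $r_i=c_i^{-S}-c_i^S\not\equiv0$. Every nonconstant
monomial of $c_0^S$ is supported on a pair of sites or on the parallelogram
$\{0,u,v,u+v\}$. Each of these sets is a translate of its negative. Hence
$\sum_ir_i=0$ on every large torus, and the Ising distribution there is a
steady state. A weak limit of these distributions is an invertible pairwise
MRF on the lattice, and a steady state of the same rates. It is not rigid.
Thus the ``only if'' half of Theorem~\ref{thm:lattice} is witnessed by
$q=2$; it is not asserted separately for each $q$. The ``if'' half holds
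for every $q$.

\end{document}
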